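# Systematic Sparse Generator Matrix Codes with Asymptotically Optimal Error Floors and Fast Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse generator matrix codes over a binary-input output-symmetric (BIOS) memoryless channel with Bhattacharyya parameter $0<Z<1$. Wang, Meng and Ma showed that systematic Bernoulli generator matrix (BGM) codes of any fixed density achieve capacity in frame-error rate (FER) under maximum likelihood decoding (MLD). We ask how small the FER can be for a given row weight, and whether a fast decoder can reach that value. Let $P_w$ be the error probability of the repetition code of length $w$. No generator matrix with $k$ rows of weight at most $w$ has FER below $1-(1-P_w)^k$. Fix a rate $R$ below capacity and $\omega<E_F(R)/\log(1/Z)$, where $E_F$ is Forney's exponent. For all sufficiently large $w\le \omega k/R$, we construct systematic codes of rate at least $R$ that meet this bound within a factor $1+2^{-\Omega(w)}$ and are decoded in $O(kw)$ operations. In particular, capacity is achieved in $O(k\log k)$ operations with row weight arbitrarily close, in ratio, to the minimum $\log k/\log(1/Z)$. Under MLD, the random coding exponent can replace $E_F$. For finite output alphabets, this determines the best error exponent at every density and every rate between the critical rate and capacity.

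**Index Terms:** Coding theorem, error exponent, error floor, list decoding, low density generator matrix (LDGM) codes, systematic codes.

## I. Introduction

Random linear codes achieve the capacity of BIOS channels [1], [2], but their generator matrices are dense. Sparse generator matrices simplify encoding at the price of an error floor, since every row is a light codeword [3], [4]. Kakhaki *et al.* [5] proved that non-systematic Bernoulli matrices of any fixed density achieve the capacity of the binary symmetric channel. They observed a tradeoff between density and error exponent numerically and left its derivation open. Pang, Mahdavifar and Pradhan [6] obtained capacity-achieving codes of length $n$ with column weights $O(\log n)$ on all BIOS channels. There, both the hidden constant and the degree of the polynomial decoding time may grow without bound as the rate approaches capacity. They also obtained column weights $O((\log n)^{1.262})$ with decoding time $O(n\log\log n)$. Without a sparsity constraint, Forney's exponent [7] and the larger Blokh–Zyablov exponent can be approached in linear time [8], [9].

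For systematic codes, the BGM ensemble achieves capacity in bit-error rate (BER) [10]. Wang, Meng and Ma [11] proved the corresponding statement for the FER, at fixed density and under MLD. They also bounded the error floor from below on the Gaussian channel. This paper strengthens their coding theorem in density, error probability and decoding complexity simultaneously. The channel and the rate $R$ below capacity are fixed throughout, and the contributions are the following.

1. **Coding Theorem with Fast Decoding:** For row weights $w$ from a large constant up to a linear limit set by Forney's exponent, we construct systematic codes whose FER and BER are optimal within a factor $1+2^{-\Omega(w)}$. The decoding time is linear in the number of ones of the generator matrix. These codes are structured and are not samples of the BGM ensemble.
2. **Coding Theorem with MLD:** Under MLD the limit on $w$ is set by the random coding exponent. For finite output alphabets and rates above the critical rate, we obtain the exact tradeoff between density and error exponent, and typical BGM codes attain it.
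3. **Lower Bound for Finite Length Codes:** The product bound on the FER is proved in [11] for non-overlapping rows on the Gaussian channel and suggested there as an approximation for all rows. We prove it for all rows of every generator matrix on every BIOS channel.

Section II states the problem and recalls the theorem of [11]. Section III presents the results. Section IV proves the coding theorems, Section V proves the lower bound and the corollaries, and Section VI concludes.

We write $\log$ for the base-2 logarithm, $h_2$ for the binary entropy function and $\mathrm{wt}$ for Hamming weight. Vectors are rows, and $e_i$ is the $i$-th unit vector. Integrals over a discrete output alphabet are sums.

## II. The Framework

### A. Problem Statement

Let $W(y|x)$ be a BIOS memoryless channel with capacity $C$ and log-likelihood ratio $\Lambda(y)=\ln\frac{W(y|0)}{W(y|1)}$. Put
$$Z=\int\sqrt{W(y|0)W(y|1)}\,dy,\qquad \zeta=\log(1/Z).$$
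We assume $0<Z<1$, which excludes only perfect and useless channels. The repetition code of length $w$ has error probability
$$P_w=\frac12\int\min\{W(y|0^w),W(y|1^w)\}\,dy,$$
which is non-increasing in $w$. We use Gallager's function, the random coding exponent, and Forney's exponent formed from the latter:
$$E_0(\gamma)=-\log\int\Big(\tfrac12W(y|0)^{\frac1{1+\gamma}}+\tfrac12W(y|1)^{\frac1{1+\gamma}}\Big)^{1+\gamma}dy,$$
$$E_r(R)=\max_{0\le\gamma\le1}\,[E_0(\gamma)-\gamma R],\qquad E_F(R)=\sup_{R<r<1}(1-r)E_r(R/r).$$
Both exponents are positive for $0<R<C$.

A uniform message $u\in\mathbb F_2^k$ is multiplied by a generator matrix and sent over $W$. The code is systematic if this matrix is $[\mathbf I~\mathbf G]$. For an estimate $\hat u$, the FER is $\Pr\{\hat u\ne u\}$ and the BER is $\mathbf E[\mathrm{wt}(\hat u+u)]/k$. Likelihood ties are broken lexicographically. One operation is a table lookup, or an arithmetic step on log-likelihood ratios or on words of $O(\log k)$ bits.

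### B. Coding Theorem for Systematic BGM Codes

In the BGM ensemble, $\mathbf G$ is a $k\times m$ matrix with independent Bernoulli($\rho$) entries.

**Theorem 1** ([11, Theorem 2]): Fix $0<\rho\le1/2$ and small $\epsilon,\delta,\eta>0$. For all large $k$, the BGM ensemble contains a code of rate at least $C-\delta$ for which at most a fraction $\rho+\eta$ of the entries of $\mathbf G$ are ones and the FER under MLD is at most $\epsilon$.

**Remark:** Theorem 1 allows order $k^2$ ones, provides no efficient decoder, and does not identify the best FER. We measure the FER against the following benchmark.

**Definition 1:** The *repetition floor* is $F(k,w)=1-(1-P_w)^k$. It is the FER of the rate-$1/w$ code that sends each of $k$ bits $w$ times.

## III. Main Results

### A. Coding Theorem with Fast Decoding

**Theorem 2:** Let $0<R<C$ and $0<\omega<E_F(R)/\zeta$. There are $c,w_0>0$ such that, for all integers $k,w$ with $w_0\le w\le\omega k/R$, there is a matrix $[\mathbf I~\mathbf G]$ with $k$ rows and rate at least $R$ that has the following properties.

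1. Every row has weight exactly $w$.
2. A decoder using $O(kw)$ operations achieves
$$\mathrm{FER}\le(1+2^{-cw})F(k,w),\qquad \mathrm{BER}\le(1+2^{-cw})P_w.\tag{1}$$
3. The code and decoder can be constructed deterministically in $2^{O(w)}+O(kw)$ operations, or randomly in $w^{O(1)}+O(kw)$ operations with failure probability at most $2^{-cw}$.

All constants depend only on $W$, $R$ and $\omega$.

The next corollary already contains the existence statement of Theorem 1.

**Corollary 1:** Fix $0<R<C$ and $0<\epsilon<1$. For all large $k$, there is a systematic code of rate at least $R$ and row weight $\lceil(1+\epsilon)(\log k)/\zeta\rceil$ with $\mathrm{FER}\le k^{-\epsilon}$. It is constructed in deterministic polynomial time, and encoded and decoded in $O(k\log k)$ operations. Conversely, the FER tends to one for any generator matrices of average row weight at most $(1-\epsilon)(\log k)/\zeta$.

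### B. Coding Theorem with MLD

**Theorem 3:** Let $0<R<C$.

(a) If $0<\omega<E_r(R)/\zeta$, there are $c,w_0>0$ such that, whenever $w_0\le w\le\omega k/R$, some systematic code of dimension $k$, rate at least $R$ and row weight $w$ satisfies (1) under MLD.

(b) Fix $0<\rho<1/2$ and $\epsilon>0$, and let $n=k+m$ with $k/n\to R$. With probability tending to one, a BGM code satisfies, under MLD,
$$\mathrm{FER}\le 2^{-n(\min\{(1-R)\rho\zeta,\ E_r(R)\}-\epsilon)}.$$

Let $E(R,\omega)$ be the supremum of $\liminf -\frac1n\log\mathrm{FER}$ over sequences of $k\times n$ generator matrices, systematic or not, with $k/n\to R$ and at most $\omega kn$ ones.

**Corollary 2:** Let $0<R<C$ and $\omega>0$. Suppose that $\omega\zeta\le E_r(R)$, or that the output alphabet is finite and $R$ is at least the critical rate. Then
$$E(R,\omega)=\min\{\omega\zeta,\ E_r(R)\}.$$

### C. Performance of Finite Length Codes

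**Theorem 4:** For every generator matrix with row weights $w_1,\dots,w_k$ and every decoder,
$$\mathrm{FER}\ge1-\prod_{i=1}^k(1-P_{w_i}).\tag{2}$$
In particular, $\mathrm{FER}\ge F(k,w)$ if all $w_i\le w$. If only the average row weight is at most $w$, then
$$-\ln(1-\mathrm{FER})\ge\tfrac k2Z^we^{-\sigma\sqrt w},\tag{3}$$
where $\sigma$ depends only on $W$.

If all $w_i\le w$, revealing all message bits but one also gives $\mathrm{BER}\ge P_w$, as in [4], [11]. Both bounds in (1) are therefore optimal up to the factor $1+2^{-cw}$.

## IV. Proof of the Coding Theorems

The code of Theorem 2 has three parts.

- An expander-based concatenated code, in the manner of [7], [8], [12], recovers all but a small fraction of the message. Its rows have bounded weight.
- A short syndrome would remove the remaining errors, as in [13]. We encode it at low rate and superimpose it on the first part, following the free-ride idea of [14]. This uses almost all of the row weight.
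- A few extra columns make sums of several rows heavier than single rows.

The second part has about $2w$ positions and codewords of weight about $w$. Its *list* decoder fails with probability exponentially smaller than $Z^w$, which unique decoding could not do. As in [11], the final step selects a message from a list.

### A. Repetition Codes and Direct Sums

**Lemma 1:** There is $\sigma\ge0$ such that $\frac12Z^we^{-\sigma\sqrt w}\le P_w\le\frac12Z^w$ for all $w\ge 0$. Moreover, $E_r(R)\le(1-R)\zeta/2$ for $0\le R\le1$.

*Proof:* See Appendix A. ∎

Direct sums, also used in [6], reduce the problem to row weights proportional to $k$.

**Lemma 2:** Fix $R$ and $\omega$. Suppose that, for all large $w$ and all $k$ with
$$\omega/3\le Rw/k\le\omega,\tag{4}$$
there is a systematic code of dimension $k$, rate at least $R$ and row weight $w$ with $\mathrm{BER}\le(1+2^{-\Omega(w)})P_w$. Then, for all large $w$ and all $k\ge Rw/\omega$, a direct sum of such codes, of at most two different dimensions, satisfies (1) for some $c>0$.

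*Proof:* Let $k_0=\lceil Rw/\omega\rceil$ and split $k$ into $\lfloor k/k_0\rfloor$ parts $k_j$, as equal as possible. Then $k_0\le k_j<2k_0$, so each part satisfies (4). Decode the parts separately. The BER bound is inherited.

Part $j$ has FER at most $p_j=k_j(1+2^{-\Omega(w)})P_w$, and $p_j=2^{-\Omega(w)}$. Hence, with $\epsilon=2^{-\Omega(w)}$,
$$1-p_j\ge e^{-p_j/(1-p_j)}\ge(1-P_w)^{(1+\epsilon)k_j}.$$
Independence and Bernoulli's inequality give
$$\mathrm{FER}\le1-(1-P_w)^{(1+\epsilon)k}\le(1+\epsilon)F(k,w).\qquad∎$$

### B. Inner Decoding with an Unknown Offset

We use a form of Gallager's bound [2] close to [15] and to the partial error exponent of [11].

**Lemma 3:** Let $Y$ be the output for the input $0^n$. Let $\mathscr X\subseteq\mathbb F_2^n$ be a random set, independent of $Y$, with $\Pr\{x\in\mathscr X\}\le\theta2^{-n}$ for every $x$. For $0<\gamma\le1$,
$$\mathbf E\Big[\max_{x\in\mathscr X}\Big(\frac{W(Y|x)}{W(Y|0)}\Big)^{\frac\gamma{1+\gamma}}\Big]\le\theta^\gamma2^{-nE_0(\gamma)}.$$

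*Proof:* Put $s=1/(1+\gamma)$ and $\overline W(y)=2^{-n}\sum_xW(y|x)^s$. The maximum is at most $\big(\sum_{x\in\mathscr X}W(Y|x)^s/W(Y|0)^s\big)^\gamma$. Jensen's inequality over $\mathscr X$ bounds the expectation by $\theta^\gamma\int W(y|0)^s\,\overline W(y)^\gamma dy$. By symmetry, the integral equals $\int\overline W^{1+\gamma}=2^{-nE_0(\gamma)}$. ∎

Fix a rate $R_1$, an integer $\mu$ and $\gamma\in(0,1]$ such that
$$E:=E_0(\gamma)-\gamma(R_1+1/\mu)>0.\tag{5}$$
Let $b$ and $a=R_1b$ be integers. Among the last $b-a$ of $b$ coordinates, mark $\lfloor(b-a)/\mu\rfloor$ disjoint *runs* of $\mu$ coordinates. Let $V\subseteq\mathbb F_2^b$ be the space of words that are constant on each run and zero elsewhere.

**Lemma 4:** There are a systematic $a\times b$ matrix $\mathbf B$ and a decoder returning an estimate $\hat x$ and a reliability $\alpha\in[0,1]$ with the following properties. Suppose that $x\mathbf B+v$ is sent, where $v\in V$ is unknown. Let $\lambda=1-\alpha$ if $\hat x=x$, and $\lambda=1+\alpha$ otherwise. Then
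$$\Pr\{\hat x\ne x\}\le2^{-bE},\qquad \mathbf E[2^{bE\lambda}]\le2.$$
Furthermore, $\mathrm{wt}(x\mathbf B+v)\ge bE/\zeta-O(\sqrt b)$ for all $x\ne0$ and $v\in V$.

*Proof:* Choose the parity part of $\mathbf B$ uniformly. The set $\mathscr X=\{x\mathbf B+v:x\ne0,\ v\in V\}$ satisfies Lemma 3 with $\theta=2^a|V|\le2^{b(R_1+1/\mu)}$. Fix a matrix $\mathbf B$ for which the expectation in that lemma is at most $2^{-bE}$. Define
$$L(x')=\max_{v'\in V}W(Y|x'\mathbf B+v'),\qquad \Gamma=\frac{\gamma}{1+\gamma}\log\frac{L(x)}{\max_{x'\ne x}L(x')}.$$
Since $L(x)\ge W(Y|x\mathbf B+v)$, linearity and symmetry give $\mathbf E[2^{-\Gamma}]\le2^{-bE}$.

Let $\hat x$ and $\tilde x$ have the largest and second largest values of $L$, and set
$$\alpha=\min\Big\{1,\ \frac{\gamma}{(1+\gamma)bE}\log\frac{L(\hat x)}{L(\tilde x)}\Big\}.$$
An error forces $\Gamma\le0$, which proves the first bound. If $\hat x=x$, then $\alpha=\min\{1,\Gamma/(bE)\}$. Otherwise $L(\tilde x)\ge L(x)$, so $\alpha\le-\Gamma/(bE)$. In both cases $bE\lambda\le\max\{0,bE-\Gamma\}$. Thus $\mathbf E[2^{bE\lambda}]\le1+2^{bE}\mathbf E[2^{-\Gamma}]\le2$.

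Finally, each $z\in\mathscr X$ satisfies $P_{\mathrm{wt}(z)}\le\Pr\{W(Y|z)\ge W(Y|0)\mid 0\text{ sent}\}\le2^{-bE}$. Lemma 1 gives the weight bound. ∎

### C. List Decoding of the Syndrome

**Lemma 5:** For each $\kappa'>0$ there is $\tau>0$ with the following property. For all large $k$, one can construct in polynomial time a binary matrix $\mathbf H$ with $k$ rows and at most $\kappa'k$ columns such that every $e$ of weight at most $\tau k$ is recovered from $e\mathbf H$ in $O(k^2)$ operations.

*Proof:* This is a standard concatenation; see Appendix B. ∎

For $x\in\mathbb F_2^\ell$, let $\phi(x)\in\{\pm1\}^\ell$ have entries $(-1)^{x_i}$, and let $\mathrm{bias}(x)$ be their average. The next lemma adapts the list decoding of concatenated codes [16] to a setting in which most blocks may be arbitrarily misleading.

**Lemma 6:** For $\eta,\beta\in(0,1)$ there are $\kappa,\ell_0>0$ with the following property. For each fixed $\ell\ge\ell_0$ and all large $M$, there is a linear map $z\mapsto(c_1(z),\dots,c_M(z))$ from $\mathbb F_2^{\lfloor\kappa M\ell\rfloor}$ to $(\mathbb F_2^\ell)^M$ such that:

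(a) $\frac1M\sum_j\mathrm{bias}(c_j(z))^2\le\beta$ for every $z\ne0$.

(b) Given $f_1,\dots,f_M\in[-1,1]^\ell$, one can compute in $O(M^2)$ operations a list of bounded size that contains every $z$ with $\langle f_j,\phi(c_j(z))\rangle\ge\eta\ell$ for at least $\eta M$ indices $j$.

*Proof:* Set
$$\theta=\frac{\eta^3}2,\quad\beta_1=\min\Big\{\frac{\theta^2}2,\frac\beta3\Big\},\quad L=\frac2{\theta^2},\quad\kappa_1=\min\Big\{\frac{\eta^2}{20L},\frac\beta3\Big\},$$
and take $\kappa=\kappa_1\beta_1/10$ and $\ell_0=4/\beta_1$. Let $s=\lceil\log M\rceil$, $g=\lceil8s/(\beta_1\ell)\rceil$, $Q=\lfloor M/g\rfloor$ and $D=\lfloor\kappa_1Q\rfloor$.

We first find an $\mathbb F_2$-linear map $(A_1,\dots,A_g):\mathbb F_{2^s}\to(\mathbb F_2^\ell)^g$ with
$$\frac1g\sum_{j=1}^g\mathrm{bias}(A_j(p))^2\le\beta_1\quad\text{for all }p\ne0.\tag{6}$$
For uniform $x\in\mathbb F_2^\ell$ and an independent standard Gaussian $G$,
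$$\mathbf E\,e^{\ell\,\mathrm{bias}(x)^2/4}=\mathbf E\,e^{G\sqrt{\ell/2}\,\mathrm{bias}(x)}\le\mathbf E\,e^{G^2/4}=\sqrt2.$$
A uniformly random map therefore violates (6) at a given $p$ with probability at most $2^{g/2}e^{-\beta_1g\ell/4}\le e^{-\beta_1g\ell/8}\le e^{-s}$. So (6) holds with probability at least $1-(2/e)^s$.

Encode $z$ by a $[Q,D]$ Reed–Solomon code over $\mathbb F_{2^s}$. This is possible because $Ds=(1+o(1))\kappa_1\beta_1M\ell/8\ge\kappa M\ell$. Apply the above map to each symbol, obtaining $Q$ *batches* of $g$ blocks, and set the remaining blocks to zero. A nonzero codeword has fewer than $D$ zero symbols. The average in (a) is thus at most $\beta_1+D/Q+g/M\le\beta$.

For (b), consider one batch and number its blocks $1,\dots,g$. List all $p$ such that $\langle f_j,\phi(A_j(p))\rangle\ge\eta\ell$ on at least $\eta g/2$ of these blocks. To bound their number $L'$, define
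$$\Phi(p)=\frac{\big(\phi(A_j(p))\otimes\phi(A_j(p))\big)_{j\le g}}{\ell\sqrt g},\qquad\Psi=\frac{(f_j\otimes f_j)_{j\le g}}{\ell\sqrt g}.$$
The $\Phi(p)$ are unit vectors, with pairwise inner products at most $\beta_1$ by (6). Also $\|\Psi\|\le1$, and $\langle\Psi,\Phi(p)\rangle\ge\theta$ for each listed $p$. Summing over the list gives $L'\theta\le\sqrt{L'+L'^2\beta_1}$, so $L'\le L$. Exhaustive search finds all these lists in $O(Q2^sg\ell)=O(M^2)$ operations.

If $z$ satisfies the condition in (b), its symbol is listed in at least $\eta M/(2g)-1\ge\eta Q/3$ batches. Given at most $LQ$ points, Sudan's algorithm [17] finds all polynomials of degree less than $D$ through more than $\sqrt{2DLQ}$ of them. It applies because $\sqrt{2DLQ}<\eta Q/3$. The interpolating polynomial has bounded degree in its second variable, so the output list has bounded size. Kötter's interpolation and the Roth–Ruckenstein factorization (see [18]), with exhaustive search for univariate roots, take $O(Q^2+Q2^s)=O(M^2)$ operations. ∎

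### D. Proof of Theorem 2

By Lemma 2, we may assume (4) and need only bound the BER.

*Step 1: Constants.* Since $\omega\zeta<E_F(R)$, there are a dyadic rational $r\in(0,1)$ and $\gamma\in(0,1]$ with $(1-r)(E_0(\gamma)-\gamma R/r)>\omega\zeta$. Take a rational $R_1$ slightly above $R/r$ and a large integer $\mu$. Define $E$ by (5), and put $\omega_1=\omega rR_1/R$. By continuity, there are $\delta,\epsilon\in(0,1)$ and $\nu\in(1,4/3]$ with
$$rR_1>(1+\delta)R,\qquad(1-r-\epsilon)E\ge\nu\omega_1\zeta.\tag{7}$$
As $\omega_1\zeta<E\le E_r(R_1)$, we have $R_1<C$, and Lemma 1 gives $2\omega_1<1-R_1$. Put $\xi=2^{-13}\delta$. The remaining constants are chosen in the following order.

- Let $[\Lambda]_T$ be $\Lambda$ clipped to $[-T,T]$. Under input 0, dominated convergence gives $\mathbf E\,e^{-[\Lambda]_T/2}\to Z$ as $T\to\infty$. Choose $T$ and then $\eta>0$ with
$$e^{\eta T/2}\,\mathbf E\,e^{-[\Lambda]_T/2}\le Z^{3/4},\qquad(1-\eta)\nu>1.\tag{8}$$
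- Take $\kappa,\ell_0$ from Lemma 6 with this $\eta$ and $\beta=(\xi/20)^2$.
- Take $\tau<1/4$ from Lemma 5 with $\kappa'=\kappa\omega/(3R\mu)$. Put $t=\lfloor\tau k\rfloor$ and $\mathscr D=\{d\in\mathbb F_2^k:1\le\mathrm{wt}(d)\le2t\}$. By (4), decreasing $\tau$ ensures
$$|\mathscr D|\le2^{kh_2(2\tau)}\le2^{0.1\xi\min\{1,\zeta\}w}.\tag{9}$$
- For every square $M$, there is an explicit 8-regular multigraph on $M$ vertices whose nontrivial eigenvalues have modulus at most $5\sqrt2$ [19, Section 8]. Take a fixed power of it, of degree $\Delta$, such that $r\Delta$ is an integer and the normalized eigenvalue bound $\psi$ satisfies $\psi^2/\epsilon^2\le\tau/2$.
- Choose $s_0\ge\log\Delta$ such that $a=\Delta s_0$ and $b=a/R_1$ are integers. The constant $b$ can be arbitrarily large in terms of all earlier constants. Finally, $k$ is large in terms of $b$.

Let $M$ be the least square with $raM\ge k$, and put $N=Mb$. Then $raM=rR_1N=(1+o(1))k$, and (4) yields
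$$\omega_1N/4\le w\le\omega_1N.$$
In particular, $M/w\le4/(\omega_1b)$ is as small as we wish. Let $\ell=\lfloor2(1-\xi)w/(\mu M)\rfloor$, which takes finitely many values as $k,w$ vary. For large $b$ we have $\ell\ge\ell_0$ and
$$(1-1.05\xi)w\le\frac{M\mu\ell}2\le(1-\xi)w,\qquad\frac{1.8w}M\le\mu\ell\le2\omega_1b\le b-a.\tag{10}$$
Also $\kappa M\ell\ge\kappa w/\mu\ge\kappa'k$. Hence $u\mathbf H$, padded with zeros, is a valid input to the map of Lemma 6.

*Step 2: The first $N$ columns.* Form the bipartite double cover of the $\Delta$-regular graph. Pad $u$ with zeros to length $raM$, and give each left vertex $r\Delta$ of its symbols over $\mathbb F_{2^{s_0}}$. Each left vertex applies a systematic $[\Delta,r\Delta]$ Reed–Solomon code and places one symbol on each of its edges. Right vertex $j$ collects its symbols into $x_j(u)\in\mathbb F_2^a$.

Let $v_j(u)\in V$ carry the $\ell$ bits of $c_j(u\mathbf H)$ on its first $\ell$ runs and vanish elsewhere. These runs exist by (10). Define the $k\times N$ matrix $\mathbf G_1$ by
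$$u\mathbf G_1=\big(x_j(u)\mathbf B+v_j(u)\big)_{j=1}^M.$$
Every message bit appears unchanged among the first $a$ coordinates of some block. Thus $\mathbf G_1$ is systematic after a column permutation.

Let $d\in\mathscr D$. It is a sum of two distinct vectors of weight at most $t$, so $d\mathbf H\ne0$. With $\beta_j=\mathrm{bias}(c_j(d\mathbf H))$, Lemma 6(a) and the Cauchy–Schwarz inequality give $\frac1M\sum_j|\beta_j|\le\xi/20$. If $x_j(d)=0$, block $j$ has weight $\frac{\mu\ell}2(1-\beta_j)$. If $x_j(d)\ne0$, its weight is at least $\omega_1b\ge\mu\ell/2$, by Lemma 4 and $E>\omega_1\zeta$. Every block therefore has weight at least $\frac{\mu\ell}2(1-|\beta_j|)$, and
$$\mathrm{wt}(d\mathbf G_1)\ge(1-1.1\xi)w\qquad(d\in\mathscr D).\tag{11}$$
For $d=e_i$, at most $\Delta$ of the $x_j(d)$ are nonzero, so
$$\mathrm{wt}(e_i\mathbf G_1)\le\frac{M\mu\ell}2\Big(1+\frac\xi{20}\Big)+\Delta b\le(1-0.9\xi)w.$$

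*Step 3: The remaining columns.* We append a matrix $\mathbf G_2$ with $m_2=\lfloor\delta N\rfloor$ columns. Its $i$-th row will have weight $w-\mathrm{wt}(e_i\mathbf G_1)\in[0.9\xi w,1.1\xi w]$, and we require
$$\mathrm{wt}(d\mathbf G_2)\ge1.4\xi w\qquad(d\in\mathscr D,\ \mathrm{wt}(d)\ge2).\tag{12}$$

Choose the rows in order. Suppose that (12) holds for all $d$ supported on the first $i-1$ positions, and draw row $i$ uniformly with its prescribed weight. Consider $d$ as in (12) whose last one is at position $i$. The fixed vector $p=(d+e_i)\mathbf G_2$ has weight at least $0.9\xi w$.

If $\mathrm{wt}(p)\ge2.5\xi w$, then (12) holds for $d$. Otherwise it holds unless the new row meets the support of $p$ in more than $0.2\xi w$ places. Since $w/m_2\le1/\delta$, a union bound over subsets of the ones in the new row bounds this probability by
$$2^{1.1\xi w}\,(2.5\xi w/m_2)^{0.2\xi w}\le2^{1.1\xi w-2.2\xi w}\le2^{-\xi w}.$$
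By (9), these probabilities sum to at most $2^{-0.9\xi w}$ over all steps and all $d$. So a valid row exists at every step, and random rows succeed with probability at least $1-2^{-0.9\xi w}$.

The generator matrix is $[\mathbf G_1~\mathbf G_2]$. Its rows have weight $w$, and its length is at most $(1+\delta)N\le k/R$ by (7). By (11) and (12), every $d\in\mathscr D$ with $\mathrm{wt}(d)\ge2$ has a codeword of weight at least $(1+0.3\xi)w$.

*Step 4: The decoder.*

1. Apply the decoder of Lemma 4 to each block, obtaining $(\hat x_j,\alpha_j)$.
2. On each edge at right vertex $j$, assign cost $1-\alpha_j$ to the symbol specified by $\hat x_j$ and cost $1+\alpha_j$ to all other symbols. At each left vertex, choose a codeword of least total cost. Let $\tilde u\in\mathbb F_2^k$ be the resulting message estimate.
3. In block $j$, take the values $[\Lambda]_T/T$ and reverse their signs on the support of $\hat x_j\mathbf B$. Average them over each of the first $\ell$ runs to obtain $f_j\in[-1,1]^\ell$. Compute the list of Lemma 6(b).
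4. For each listed syndrome $z$, apply Lemma 5 to $z+\tilde u\mathbf H$. If this returns a vector $e$ of weight at most $t$, keep the candidate $\tilde u+e$.
5. Output the most likely candidate given the whole received word, or zero if there is no candidate.

The first two stages take $O(M)$ operations because the local codes have constant size. The others take $O(k^2)$ operations because the list has bounded size. By (4), the total is $O(kw)$.

*Step 5: Error analysis.* Condition on the message $u$, so that the block outputs are independent. We bound three events.

Let $\lambda_j\in[0,2]$ be the variable of Lemma 4 for block $j$, and let $\bar\lambda$ be their average. Let $\mathcal E_1$ be the event $\bar\lambda\ge1-r-\epsilon$. Markov's inequality and (7) give
$$\Pr\{\mathcal E_1\}\le2^M2^{-(1-r-\epsilon)EN}\le2^M2^{-\nu\zeta w}.\tag{13}$$

Suppose that $\mathcal E_1$ does not occur. Since $\sum_j(\lambda_j-\bar\lambda)^2\le M$, the eigenvalue bound shows that at most $\psi^2M/\epsilon^2\le\tau M/2$ left vertices have a neighbor average of $\lambda_j$ at least $\bar\lambda+\epsilon$. The true symbol on an edge at $j$ costs at most $\lambda_j$. At every other left vertex, the true codeword therefore costs less than $(1-r)\Delta$. Two different symbols on an edge have costs summing to at least 2, and two local codewords differ on more than $(1-r)\Delta$ edges. So the true codeword is the unique minimizer there. As $raM\le2k$, we obtain $\mathrm{wt}(\tilde u+u)\le t$.

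Next, let $S_j$ be the sum of the clipped log-likelihood ratios on the first $\ell$ runs of block $j$, each signed according to the transmitted bit. Call the block *good* if $\hat x_j=x_j(u)$ and $S_j\ge\eta T\mu\ell$. A good block satisfies
$$\langle f_j,\phi(c_j(u\mathbf H))\rangle=S_j/(\mu T)\ge\eta\ell.$$
By Lemma 4, the Chernoff bound, (8) and (10), a block fails to be good with probability at most
$$2^{-bE}+Z^{3\mu\ell/4}\le2\cdot2^{-\nu\zeta w/M}.$$
Let $\mathcal E_2$ be the event that fewer than $\eta M$ blocks are good. A union bound over sets of blocks gives
$$\Pr\{\mathcal E_2\}\le4^M2^{-(1-\eta)\nu\zeta w}.\tag{14}$$
Outside $\mathcal E_1\cup\mathcal E_2$, the syndrome $u\mathbf H$ is listed, $u$ is a candidate, and all candidates lie within distance $2t$ of $u$.

Finally, let $\mathcal E_3$ be the event that $u+d$ is at least as likely as $u$ for some $d\in\mathscr D$ with $\mathrm{wt}(d)\ge2$. The Bhattacharyya bound and (9) give
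$$\Pr\{\mathcal E_3\}\le|\mathscr D|\,Z^{(1+0.3\xi)w}\le2^{-(1+0.2\xi)\zeta w}.\tag{15}$$

Outside the three events, bit $i$ is wrong only if $u+e_i$ is preferred to $u$. This comparison is an optimal test between two codewords at distance $w$. Averaged over the uniform message, it errs with probability exactly $P_w$. Since $M/w$ is arbitrarily small, (13)–(15) yield, for some $c'>0$,
$$\mathrm{BER}\le P_w+3\cdot2^{-(\zeta+c')w}\le(1+2^{-\Omega(w)})P_w,$$
where the last step uses Lemma 1. Lemma 2 now gives (1), and the decoding costs of the summands add up to $O(kw)$.

*Step 6: Construction.* At most two summands must be built, each of dimension $O(w)$. The matrix $\mathbf B$ is a fixed constant, and the graph and $\mathbf H$ take polynomial time. The map in (6) has $O(\log^2w)$ bits and can be tested in polynomial time. It can be found by exhaustive search or by $w$ random trials. The rows of $\mathbf G_2$ can be found successively by exhaustive search in $2^{O(w)}$ operations, or drawn at random as in Step 3. Writing out the direct sum takes $O(kw)$ operations. ∎

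**Remarks:**

- Every column has weight $O(w)$, since each summand has dimension $O(w)$.
- The dependence on $k$ and $w$ in the decoding time is the same at all rates, but the constant factor is large and grows near capacity. The theorem is asymptotic and makes no claim about practical lengths.

### E. Proof of Theorem 3

For (a), assume (4) and put $n=\lfloor k/R\rfloor$, $m=n-k$ and $\rho=(w-1)/m$. By Lemma 1, $\rho$ stays in a compact subinterval of $(0,1/2)$. Draw $\mathbf G$ from the BGM ensemble, conditioned on every row having weight $w-1$. Each row has this weight with probability at least $1/(m+1)$ before conditioning. Hence the probability of an event involving at most $J$ rows grows by a factor of at most $(m+1)^J$. For (b), use the unconditioned ensemble. The following estimates apply to both cases.

A sum of $j$ unconditioned rows has independent entries with mean $\rho_j=(1-(1-2\rho)^j)/2$. As in [11], we split the messages at a constant weight $J$. Fix $\epsilon'>0$.

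If $\mathrm{wt}(d)\ge J$, fixing all but $J$ of the selected rows shows that
$$\Pr\{d\mathbf G=x\}\le(m+1)^J(1-\rho_J)^m\quad\text{for every }x.$$
Apply Lemma 3 to $\mathscr X=\{(d,d\mathbf G):\mathrm{wt}(d)\ge J\}$ with
$$\theta=2^k(m+1)^J\big(1+(1-2\rho)^J\big)^m.$$
For large $J$ and then large $n$, we have $\theta\le2^{n(R+\epsilon'/2)}$. Optimize $\gamma$ and apply Markov's inequality. With probability $1-o(1)$ over $\mathbf G$, the probability that some word of $\mathscr X$ is at least as likely as the transmitted zero word is at most $2^{-n(E_r(R)-\epsilon')}$.

If $2\le\mathrm{wt}(d)<J$, put $\chi=(\rho_2-\rho)/2=\rho(1-2\rho)/2$. Hoeffding's inequality gives
$$\Pr\{\mathrm{wt}(d\mathbf G)<(\rho+\chi)m\}\le(m+1)^Je^{-2\chi^2m}.$$
There are at most $k^J$ such messages. So, with probability $1-o(1)$ over $\mathbf G$, MLD makes two or more bit errors with probability at most
$$q=k^JZ^{(\rho+\chi)m}+2^{-n(E_r(R)-\epsilon')}.$$

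In (a), choose $\epsilon'<E_r(R)-\omega\zeta$. Then $q\le2^{-\Omega(w)}P_w$. As in Step 5, $\mathrm{BER}\le P_w+q$, and Lemma 2 applies. In (b), all rows have weight at least $(\rho-\epsilon')m$ with probability $1-o(1)$. Hence $\mathrm{FER}\le kZ^{(\rho-\epsilon')m}+q$, and a small $\epsilon'$ gives the claim. ∎

## V. Finite Length Performance

### A. Proof of Theorem 4

For a generator matrix $\mathbf A$, the largest probability of correct decoding is
$$2^{-k}\int\max_uW(y|u\mathbf A)\,dy.\tag{16}$$
Replace a column with nonempty support $S$ by the $|S|$ unit columns indexed by $S$. This preserves all row weights. We show that it does not decrease (16).

Fix the outputs of all other columns, and let $g(u)$ be their likelihood. For $x\in\{0,1\}$, let $u^x$ maximize $g$ subject to $\sum_{i\in S}u_i=x$. Integrating over the output of the old column gives
$$\int\max\{g(u^0)W(y|0),\ g(u^1)W(y|1)\}\,dy.\tag{17}$$
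Integrating over the outputs of the new columns gives at least
$$\int\max_{x\in\{0,1\}}\ g(u^x)\prod_{i\in S}W(y_i|u^x_i)\,dy_S.$$
The messages $u^0$ and $u^1$ differ at some $i_0\in S$. Moving the integrals over $y_i$, $i\ne i_0$, inside the maximum can only decrease this expression. By channel symmetry, what remains equals (17). This proves the claim.

After all columns are split and zero columns deleted, the code is a direct sum of repetition codes of lengths $w_1,\dots,w_k$. For this code, (16) equals $\prod_i(1-P_{w_i})$, which proves (2).

By (2), $-\ln(1-\mathrm{FER})\ge\sum_iP_{w_i}$. The function $x\mapsto\frac12Z^xe^{-\sigma\sqrt x}$ is convex and decreasing on $[0,\infty)$. Lemma 1 and Jensen's inequality give (3). ∎

**Remark:** Column splitting is used in [6] to construct sparse polar-based codes. On the Gaussian channel, (2) can also be deduced from Mourtada's contraction inequality for the Wills functional [20].

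### B. Proof of the Corollaries

For Corollary 1, Theorem 2 and Lemma 1 give $\mathrm{FER}\le2kP_w\le kZ^w\le k^{-\epsilon}$. The construction time $2^{O(w)}+O(kw)$ is polynomial in $k$, and encoding takes $O(kw)$ operations. For $w=(1-\epsilon)(\log k)/\zeta$, the right side of (3) is $k^{\epsilon-o(1)}$, so the FER tends to one.

For Corollary 2, (3) gives $E(R,\omega)\le\omega\zeta$. Theorem 3(a), applied with any density below $\min\{\omega,E_r(R)/\zeta\}$ and with zero columns appended if needed, gives $E(R,\omega)\ge\min\{\omega\zeta,E_r(R)\}$. For finite output alphabets and $R$ at least the critical rate, the sphere-packing bound [2, Section 5.8] gives $E(R,\omega)\le E_r(R)$. ∎

## VI. Conclusions

At any fixed rate below capacity, a systematic code of large row weight $w$ can be asymptotically as reliable as $w$-fold repetition of every bit, and no linear code of that row weight is more reliable. With $O(kw)$ decoding operations, this holds up to any density below $E_F(R)/\zeta$. With MLD, it holds up to any density below $E_r(R)/\zeta$, a limit that cannot be raised above the critical rate on finite-output channels. Whether a polynomial-time decoder can attain the repetition floor between these two densities is not settled here. Multilevel concatenation [9] is a natural candidate for narrowing the gap.

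## Appendix

### A. Proof of Lemma 1

Let $\Lambda_1,\Lambda_2,\dots$ be independent copies of $\Lambda(Y)$, where $Y$ has density $\sqrt{W(y|0)W(y|1)}/Z$. They are symmetric and satisfy $\mathbf E\,e^{\pm\Lambda_1/2}\le1/Z$. So they have mean zero and a finite variance, which we write as $4\sigma^2$. The identity $\min\{p,q\}=\sqrt{pq}\,e^{-|\ln(p/q)|/2}$ gives
$$P_w=\tfrac12Z^w\,\mathbf E\,e^{-|\Lambda_1+\dots+\Lambda_w|/2}.$$
The expectation is at most one, and by Jensen's inequality it is at least $e^{-\sigma\sqrt w}$.

The function $E_r$ is convex, with $E_r(1)=0$ and $E_r(0)=E_0(1)=\log\frac2{1+Z}\le\zeta/2$. This proves the second statement. ∎

### B. Proof of Lemma 5

Assume $\kappa'\le1$ and put $s=\lceil\log k\rceil$. Choose $\tau_1\in(0,1/4)$ with $h_2(2\tau_1)<\kappa'/3$. The greedy Varshamov construction gives, in time polynomial in $2^s$, at most $\kappa's/3$ parity checks that distinguish all vectors of length $s$ and weight at most $\tau_1s$.

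Cut $e$ into $\lceil k/s\rceil$ pieces of $s$ bits. Let $e\mathbf H$ consist of these checks on each piece, followed by $2t_1$ Reed–Solomon syndrome symbols of the pieces over $\mathbb F_{2^s}$, where $t_1=\lfloor\kappa'k/(6s)\rfloor$. This uses at most $\kappa'k$ bits.

Put $\tau=\tau_1\kappa'/7$. If $\mathrm{wt}(e)\le\tau k$, at most $t_1$ pieces have weight above $\tau_1s$. Table lookup recovers all other pieces, and Reed–Solomon decoding corrects the rest in $O(k^2)$ operations. ∎
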